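# Orthogonality suffices to identify a nested Matérn variogram: every bounded design, and every design when the smoothness values are listed

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Gaussian field with a nested variogram, having an unknown number of components, is observed once along a fixed sequence of sites. We construct a penalized weighted least squares criterion that almost surely identifies the true model among countably many σ-compact sub-models, as soon as different sub-models give orthogonal laws. No procedure can succeed without this condition. The result holds for every bounded design, with nugget, Matérn and power components of unknown smoothness. It holds for every design in $\mathbb R^d$ for zero mean fields with nugget and Matérn components whose smoothness values belong to a countable list. In both cases, a real parameter is consistently estimable if and only if it is microergodic and of Baire class one. For bounded designs without nugget, orthogonality is decided by the packing numbers of the sites. The result for general designs becomes false if a damped cosine is allowed.

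**AMS subject classifications:** Primary 62M30; secondary 62F12, 60G30.

**Keywords and phrases:** penalized contrast, model selection, nested variogram, microergodicity, arbitrary design, geostatistics.

## 1. Introduction

Let $X$ be a Gaussian random field on $\mathbb R^d$, observed at the first $n$ points of a deterministic infinite sequence $E=(s_1,s_2,\dots)$ of distinct sites. Its semivariogram is a nested model,
$$
v_\theta(h)=\tau\mathbf 1_{h\ne0}+\int(1-\cos\omega\cdot h)f_\theta(\omega)\,d\omega,\qquad f_\theta(\omega)=\sum_{l=1}^k a_l(\kappa_l^2+|\omega|^2)^{-\nu_l-d/2}. \tag{1.1}
$$
Here $\tau\ge0$ is the nugget, $a_l>0$ and $\nu_l>0$. Component $l$ is a Matérn variogram if $\kappa_l>0$. It is a power variogram if $\kappa_l=0$, in which case $\nu_l<1$. The number $k\ge0$ is not bounded, and $\tau>0$ if $k=0$. We work in two frameworks.

**(A) Any bounded design.** The set $E$ is bounded, all the models (1.1) are allowed, and the data are the increments $X_{s_i}-X_{s_1}$, which are centred.

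**(B) Any design.** The set $E$ is arbitrary, the field is stationary with zero mean, all $\kappa_l$ are positive, and all $\nu_l$ belong to a given countable set $\mathcal S$, for instance the half-integers or the positive rationals. The data are the $X_{s_i}$.

We split the parameter space $\Theta$ according to $k$, to which of $\tau,\kappa_1,\dots,\kappa_k$ vanish and, in (B), to the values of the $\nu_l$. Each piece is an open Euclidean set, and $\Theta$ is their topological disjoint union. A *sub-model* is a σ-compact subset of $\Theta$. This covers the usual choices of components, with any finite set of continuous equality or inequality constraints.

Consider countably many sub-models $\Theta_P$, one of which, $\Theta_{P_0}$, contains the true value $\theta_0$. Write $\mathbb P_\theta$ for the law of the infinite sequence of data. Two such laws are either equivalent or orthogonal, so $P_0$ cannot be identified unless
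$$
\mathbb P_\theta\perp\mathbb P_{\theta'}\quad\text{for all }\theta\in\Theta_P,\ \theta'\in\Theta_{P'},\ P\ne P'. \tag{1.2}
$$
We prove that (1.2) is also sufficient in (A) and (B). List compact sets $K_1,K_2,\dots$, each attached to one sub-model, so that every sub-model is the union of its sets. For a weighted least squares contrast $U_n$ built from the design:

(i) compute $u_{n,m}=\min_{\theta\in K_m}U_n(\theta)$;

(ii) select the sub-model $\widehat P_n$ attached to $K_{\widehat m_n}$, where
$$
\widehat m_n=\text{the smallest minimizer of } m\mapsto u_{n,m}+m. \tag{1.3}
$$

Under (1.2), almost surely only finitely many of the misfitting events $M_n=\{\widehat P_n\ne P_0\}$ occur.

Guyon and Hardouin [12] described the misfitting subsets of a penalized least squares contrast by pathwise inequalities, and applied them to the nugget–Matérn–power mixture. They assume a compact parameter set, an injective parametrization by finitely many lags, increasing domains and mixing. We keep their pathwise approach but must change the statistics, since on a general design the empirical variogram need not be consistent.

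A parameter is *microergodic* if distinct values of it give orthogonal laws ([17], [21, §6.2]). In a fixed domain, the Matérn model is treated in [24], [1], [4] and [19], its nugget in [22], and the estimation of its smoothness under several sampling schemes in [16]. Sums of Matérn kernels are studied in [8], and sums of fractional Brownian motions in [9] and [23]. The preprints [25], [26] develop a general theory of microergodic parameters under infill asymptotics, and [7] treats the selection of regressors. We know of no earlier sufficiency theorem for arbitrary sites and an unknown number of components.

The difficulty is that (1.2) gives one test for each pair $(\theta,\theta')$, while uncountably many false values must be rejected on the same sample path. This gap between orthogonality and estimation is classical ([15], [6], [11]). It does occur in geostatistics, as the second of the following applications shows.

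**Visible components.** Suppose $E$ is bounded, with upper box dimension $\mathfrak d<4$, and there is no nugget. Among components with $\nu_1<\dots<\nu_k$, the pairs $(a_l,\nu_l)$ with $\nu_l-\nu_1<\mathfrak d/4$ are recovered. Those with $\nu_l-\nu_1>\mathfrak d/4$ cannot be. An explicit series decides the boundary case.

**Hole effect.** If the damped cosine suggested in [12, §3.1] is added to framework (B), there is a design on which (1.2) holds and no consistent selection exists.

Section 2 constructs the contrast in each framework and ends with the main theorems. Section 3 gives the two applications.

## 2. Construction of the contrast and description of the misfitting subsets

### 2.1. Quadratic forms and separating statistics

Let $\Lambda_n$ be the space of real measures on $\{s_1,\dots,s_n\}$, required to have total mass zero in (A). Let $\Lambda=\bigcup_n\Lambda_n$. We use the following quadratic forms on $\Lambda$:
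$$
\mathrm{Id}(\lambda)=|\lambda|^2=\sum_s\lambda_s^2,\qquad \Phi[f](\lambda)=\int|\widehat\lambda|^2f,\qquad \Sigma_\theta=\tau\,\mathrm{Id}+\Phi[f_\theta].
$$
Thus $\Sigma_\theta(\lambda)$ is the variance of $\lambda(X)$. Put $\varphi_\mu=(1+|\omega|^2)^{-\mu-d/2}$, $\Phi_\mu=\Phi[\varphi_\mu]$ and $\Phi_\infty=0$. The form $\Phi_\mu$ decreases with $\mu$, and it is the squared dual norm of the suitably normalized Sobolev space $H^{\mu+d/2}(\mathbb R^d)$. We write $\iota(\theta)=\mathbf 1_{\tau>0}$ and $\nu(\theta)=\min_l\nu_l$, with $\nu(\theta)=\infty$ if $k=0$.

Let $X(n)$ be the data vector, and $D_n$ the matrix of a form $D$ in the corresponding basis of $\Lambda_n$. For a positive definite form $R$ and a symmetric matrix $Q$, set
$$
\|D\|_{R,n}=\|R_n^{-1/2}D_nR_n^{-1/2}\|_{HS},\qquad |Q|_R=\|R_n^{1/2}QR_n^{1/2}\|_{HS},\qquad\langle Q,D\rangle=\operatorname{tr}QD_n .
$$
The first quantity increases with $n$ to a limit $\|D\|_R\le\infty$, and $|\langle Q,D\rangle|\le|Q|_R\|D\|_R$. The statistic $X(n)^TQX(n)$ has mean $\langle Q,\Sigma_\theta\rangle$. Its variance is at most $2C^2|Q|_R^2$ if $\Sigma_\theta\le CR$.

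We write $\asymp$ for comparability up to constants. Constants $c,C$ may depend on the parameters considered, but never on $n$. The Feldman–Hájek theorem [5] states that $\mathbb P_\theta$ and $\mathbb P_{\theta'}$ are equivalent if
$$
\Sigma_\theta\asymp\Sigma_{\theta'}\quad\text{and}\quad\|\Sigma_\theta-\Sigma_{\theta'}\|_{\Sigma_\theta}<\infty, \tag{2.1}
$$
and orthogonal otherwise.

A *system* is a sequence of statistics $T_i$ with positive summable weights $w_i$. Each $T_i$ is a quadratic form or an indicator, depends on finitely many observations, and is not almost surely constant. Its mean $\gamma_i(\theta)$ and its variance $\sigma_i^2(\theta)>0$ are continuous in $\theta$. The system *separates* $\theta$ and $\theta'$ if
$$
\sum_iw_i\frac{(\gamma_i(\theta)-\gamma_i(\theta'))^2}{\sigma_i^2(\theta)+\sigma_i^2(\theta')}=\infty. \tag{2.2}
$$
For example, take events $A_i$ with $\mathbb P_\theta(A_i)+\mathbb P_{\theta'}(A_i^c)=O(2^{-i})$. Their indicators, with $w_i=i^{-2}$, separate $\theta$ and $\theta'$. Countably many systems can be merged into one by rescaling their weights.

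To a system we associate a contrast weighted by the model variances, as in [10]:
$$
W_n(\theta)=\sum_i w_i\frac{(T_i-\gamma_i(\theta))^2}{\sigma_i^2(\theta)}.
$$
The sum is over the $i\le n$ for which $T_i$ is a function of $X(n)$. Since $\mathbb E_{\theta_0}W_\infty(\theta_0)=\sum w_i$, the limit $W_\infty(\theta_0)$ is almost surely finite. By the Cauchy–Schwarz inequality, the series (2.2) is at most $W_\infty(\theta)+W_\infty(\theta')$ on every sample path. Hence
$$
W_\infty(\theta_0)<\infty\ \Longrightarrow\ W_\infty(\theta)=\infty\ \text{ for every $\theta$ separated from }\theta_0. \tag{2.3}
$$

### 2.2. The contrast for a bounded design

We are in framework (A).

#### 2.2.1. Reduction to two exponents

Call $g$ a *low frequency function* if it has bounded support and $\int|\omega|^2|g|<\infty$. Let $\chi$ be a smooth cutoff equal to one on $E$. For bounded $\omega$ and $\lambda\in\Lambda$,
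$$
|\widehat\lambda(\omega)|=|\lambda(\chi\,(e^{i\omega\cdot}-1))|\le C|\omega|\,\Phi_\mu(\lambda)^{1/2}.
$$
The form $|\widehat\lambda(\omega)|^2$ has rank at most two. Integrating against $g$ gives $\|\Phi[g]\|_{\Phi_\mu}<\infty$ for every $\mu<\infty$. In particular,
$$
\Sigma_\theta\asymp\iota(\theta)\,\mathrm{Id}+\Phi_{\nu(\theta)}. \tag{2.4}
$$

For large $|\omega|$, the difference $f_\theta-f_{\theta'}$ is a convergent series of powers of $|\omega|$, whose exponents decrease to $-\infty$. It is also analytic in $|\omega|>0$. If it is not zero, it therefore has a leading term $c|\omega|^{-2\beta-d}$ with $c\ne0$. We call $\beta$ the *exponent of the pair*. It satisfies $\beta\ge\min(\nu(\theta),\nu(\theta'))$, with equality when $\nu(\theta)\ne\nu(\theta')$. We can then write
$$
f_\theta-f_{\theta'}=\pm\tilde f+g,\qquad \tilde f\asymp\varphi_\beta,\quad g\text{ a low frequency function}. \tag{2.5}
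$$

For $\iota\in\{0,1\}$ and $\mu,\beta>0$, put $R=\iota\,\mathrm{Id}+\Phi_\mu$ and define
$$
J_n(\iota,\mu,\beta)=\|\Phi_\beta\|_{R,n}^2,\qquad Q_n=R_n^{-1}(\Phi_\beta)_nR_n^{-1},\qquad S_n=X(n)^TQ_nX(n).
$$
These are the quadratic statistics of MINQUE [20]. We have $Q_n\ge0$ and $|Q_n|_R^2=\langle Q_n,\Phi_\beta\rangle=J_n$.

The limit $J=\lim J_n$ is nondecreasing in $\mu$ and nonincreasing in $\beta$. On the diagonal, $J(0,\mu,\mu)=\infty$. Also $J(1,\mu,\mu)$ is nonincreasing in $\mu$, because $J_n(1,\mu,\mu)=\sum e_i^2/(1+e_i)^2$, where the $e_i$ are the eigenvalues of $\Phi_\mu$ relative to $\mathrm{Id}$ on $\Lambda_n$.

**Lemma 2.1.** *Let $\theta,\theta'$ have the same nugget and $f_\theta\ne f_{\theta'}$. Let $\beta$ be their exponent, $\iota=\iota(\theta)$ and $\mu=\min(\nu(\theta),\nu(\theta'))$. If $J(\iota,\mu,\beta)=\infty$, their laws are orthogonal. If $J(\iota,\mu,\beta)<\infty$, their laws are equivalent, except possibly when one of them is a pure nugget and the design has the following property:*

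$(*)$ *there are $\lambda_i\in\Lambda$ with $|\lambda_i|\to0$ and $\liminf_i\Sigma_\vartheta(\lambda_i)>0$ for every $\vartheta$ that is not a pure nugget.*

*Proof.* Say $\nu(\theta)=\mu$. By (2.4) and (2.5), $\|\Sigma_\theta-\Sigma_{\theta'}\|_{\Sigma_\theta}$ is finite exactly when $J$ is. This gives the first assertion.

Suppose $J<\infty$. On the completion of $\Lambda$ for $\Sigma_\theta$, the form $\Sigma_{\theta'}$ is represented by the identity plus a Hilbert–Schmidt operator. If this sum is injective, it is invertible and (2.1) holds.

Otherwise there is a $\Sigma_\theta$-Cauchy sequence with $\Sigma_\theta(\lambda_i)\to1$ and $\Sigma_{\theta'}(\lambda_i)\to0$. Then $\tau|\lambda_i|^2\to0$, and $\widehat\lambda_i$ has a nonzero limit in $L^2(f_\theta)$. Along a subsequence it converges almost everywhere. Fatou's lemma gives $\liminf\Phi[f_\vartheta](\lambda_i)>0$ whenever $f_\vartheta\ne0$. So $\theta'$ is a pure nugget, $\tau>0$, and $(*)$ holds. ∎

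Let $N_j$ be the largest number of sites of $E$ at mutual distances at least $2^{-j}$.

**Lemma 2.2.** *For $\beta\ge\mu$, $J(0,\mu,\beta)=\infty$ if and only if $\sum_{j\ge0}N_j2^{-4j(\beta-\mu)}=\infty$.*

*Proof.* The case $\beta=\mu$ is clear, so let $q=4^{-(\beta-\mu)}<1$. Let $\mathfrak n(t)$ be the supremum of the dimensions of the subspaces of $\Lambda$ on which $\Phi_\beta-t\Phi_\mu$ is positive definite. By the minimax principle and monotone convergence, $J=\int_0^12t\,\mathfrak n(t)\,dt$.

Let $\Pi_j$ be the projection at level $j$ of a sufficiently regular multiresolution analysis with compactly supported scaling functions. We use the standard bounds [18]
$$
\|g-\Pi_jg\|_{H^{\mu+d/2}}\le Cq^{j/2}\|g\|_{H^{\beta+d/2}},\qquad\|g-\Pi_jg\|_\infty\le C2^{-j\mu}\|g\|_{H^{\mu+d/2}}.
$$
At most $CN_j$ scaling functions of level $j$ have a support meeting $E$. If $\lambda$ annihilates them, the first bound gives $\Phi_\beta(\lambda)\le Cq^j\Phi_\mu(\lambda)$. Thus $\mathfrak n(Cq^j)\le CN_j$, and convergence of the series implies $J<\infty$.

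For the converse, fix an integer $l$. For $j\ge l$, take a $2^{-j}$-separated set $F\subset E$ of $N_j$ sites. Let $\lambda$ be carried by $F$, and put $g=\sum_s\lambda_s\phi(2^j(\cdot-s))$, where $\phi$ is a smooth bump supported in the ball of radius $1/3$ with $\phi(0)=1$. Then $\lambda(g)=|\lambda|^2$ and $\|g\|_{H^{\beta+d/2}}\le C2^{j\beta}|\lambda|$. Therefore
$$
\Phi_\beta(\lambda)\ge c\,4^{-j\beta}|\lambda|^2 .
$$
Now consider the quadratic form
$$
\Psi(\lambda)=\sup\{\lambda(g-\Pi_{j-l}g)^2:\|g\|_{H^{\mu+d/2}}\le1\}
$$
on $\mathbb R^F$. Its trace is at most $CN_j4^{-(j-l)\mu}$. Hence $\Psi\le2C4^{-(j-l)\mu}\,\mathrm{Id}$ on a subspace of dimension at least $N_j/2$. Requiring mass zero and annihilation of the scaling functions of level $j-l$ removes at most $C_0N_{j-l}$ dimensions, with $C_0$ independent of $l$. On the remaining subspace, $\Psi=\Phi_\mu$.

Call $j$ *good* if $N_j\ge4C_0N_{j-l}$. We have shown that $\mathfrak n(c_lq^j)\ge N_j/4$ for good $j$. Choose $l$ with $4C_0q^{2l}\le1/2$. For every other $j\ge l$, the term $N_jq^{2j}$ is at most half the term of index $j-l$. So if the series diverges, its sum over the good indices diverges, and $J=\infty$. ∎

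#### 2.2.2. Three separations

**Lemma 2.3.** *There is a system separating $\theta$ and $\theta'$ in each of the following cases:*

1. *their nuggets differ;*
2. *$\iota(\theta)=\iota(\theta')=\iota$, and $\nu(\theta)<\mu<\nu(\theta')$ for a rational $\mu$ with $J(\iota,\mu,\mu)=\infty$;*
3. *$(*)$ holds and exactly one of them is a pure nugget.*

*Proof.* 1. Let $0<\epsilon_i\le2^{-i}$ and $p_i=\lceil\epsilon_i^{-4}\rceil$. Since $E$ has an accumulation point, it contains $p_i$ disjoint pairs of sites, each of diameter at most $p_i^{-i}$. Let $\widehat\tau_i$ be the average of their half squared increments.

The continuous part of $v_\theta$ is $O(|h|^\alpha)$ at the origin for some $\alpha>0$. So for large $i$, the covariance matrix of these increments is within $1/p_i$ of $2\tau$ times the identity, in operator norm. Hence $\mathbb E_\theta(\widehat\tau_i-\tau)^2=O(1/p_i)$ and
$$
\mathbb P_\theta(|\widehat\tau_i-\tau|>\epsilon_i)=O(4^{-i}). \tag{2.6}
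$$
Use the events $\{\widehat\tau_i>r\}$, for each positive rational $r$.

2\. Take $S_n,Q_n,J_n$ associated with $(\iota,\mu,\mu)$, at a time $n=n_i$ where $J_n\ge4^i$. Put $t_n=\langle Q_n,\mathrm{Id}\rangle$, and construct $\widehat\tau_i$ with $\epsilon_i=\min(2^{-i},1/t_n)$. Let
$$
A_i=\{S_n-\widehat\tau_it_n>\tfrac32J_n\}.
$$
Outside a ball, $f_{\theta'}\le\varphi_\mu$. So under $\theta'$, the mean of $S_n$ is at most $\tau't_n+J_n+C\sqrt{J_n}$ and its variance is $O(J_n)$. Chebyshev's inequality and (2.6) give $\mathbb P_{\theta'}(A_i)=O(4^{-i})$.

Under the covariance $\tau\,\mathrm{Id}+\Phi[\min(f_\theta,2\varphi_\mu)]$, the mean of $S_n$ is at least $\tau t_n+2J_n-C\sqrt{J_n}$ and its variance is $O(J_n)$. The symmetric convex set $\{S_n\le\tau t_n+1+\frac32J_n\}$ then has probability $O(4^{-i})$. By Anderson's inequality [2], this probability does not increase under the larger covariance $\Sigma_\theta$. With (2.6), we get $\mathbb P_\theta(A_i^c)=O(4^{-i})$.

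3\. Extract a subsequence with $|\lambda_i|\le4^{-i}$, and use the events $\{|\lambda_i(X)|>2^{-i}\}$.

These countably many systems are then merged. ∎

#### 2.2.3. The remaining pairs

For the triple $(\iota(\theta),\mu,\beta)$, with $J_0=0$, define
$$
V_n(\theta;\mu,\beta)=\sum_{i\le n}\rho_i\,(S_i-\mathbb E_\theta S_i)^2,\qquad\rho_i=\frac{J_i-J_{i-1}}{(1+J_{i-1})(1+J_i)^2}.
$$
This is continuous in $(\theta,\mu,\beta)$. A telescoping sum gives $\sum\rho_iJ_i\le1$. By (2.4),
$$
\sup_\beta\ \mathbb E_\theta V_\infty(\theta;\mu,\beta)<\infty\quad\text{if }\mu\le\nu(\theta). \tag{2.7}
$$
On the other hand, $\sum_{i\le n}(J_i-J_{i-1})/(1+J_{i-1})\ge\log(1+J_n)$. So $\sum\rho_iJ_i^2=\infty$ when $J=\infty$.

Let $\theta,\theta_0$ have the same nugget and exponent $\beta$, and consider the statistics attached to some $\beta'\ge\beta$. Since $Q_n\ge0$ and $\tilde f\ge c\varphi_{\beta'}$, (2.5) gives
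$$
|\mathbb E_\theta S_n-\mathbb E_{\theta_0}S_n|\ge cJ_n-C\sqrt{J_n}.
$$
Therefore, on every sample path,
$$
J(\iota,\mu,\beta')=\infty\ \Longrightarrow\ V_\infty(\theta;\mu,\beta')+V_\infty(\theta_0;\mu,\beta')=\infty. \tag{2.8}
$$

One value $\beta'$ thus serves for all smaller exponents, and only the critical values need care. Set
$$
b_\iota(\mu)=\max\big(\mu,\ \sup\{\beta:J(\iota,\mu,\beta)=\infty\}\big),\qquad\mu^*=\sup\{\mu:J(1,\mu,\mu)=\infty\},
$$
with $\sup\emptyset=0$. The function $b_\iota$ is nondecreasing. It is at most $\mu+d/4$, by Lemma 2.2 and $J(1,\cdot,\cdot)\le J(0,\cdot,\cdot)$.

Let $(\beta_j)$ list the positive rationals, the values of $b_0$ and $b_1$ at their countably many discontinuities, and $\mu^*$ if $0<\mu^*<\infty$. With $\iota=\iota(\theta)$, $\nu=\nu(\theta)$, and $W_n$ built on the system of Lemma 2.3, define
$$
\begin{aligned}
U_n(\theta)={}&W_n(\theta)+\sum_{j\le n}2^{-j}V_n(\theta;\nu,\beta_j)+\min_{b_\iota(\nu-)\le\beta\le b_\iota(\nu+)}V_n(\theta;\nu,\beta)\\
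&+\mathbf 1_{\{\iota=1,\ \nu>\mu^*\}}V_n(\theta;\mu^*,\mu^*).
\end{aligned} \tag{2.9}
$$
The two middle terms are omitted for a pure nugget. The last one is omitted unless $0<\mu^*<\infty$.

The contrast is nondecreasing in $n$. It is lower semicontinuous in $\theta$, because the intervals in the minimum are locally bounded and have a closed graph, and the indicator is that of an open set.

**Lemma 2.4.** *For every $\theta_0$, $\mathbb P_{\theta_0}$-almost surely, $U_\infty(\theta_0)<\infty$ and $U_\infty(\theta)=\infty$ for all $\theta$ with $\mathbb P_\theta\perp\mathbb P_{\theta_0}$.*

*Proof.* Write $\nu_0=\nu(\theta_0)$ and $\iota=\iota(\theta_0)$. By (2.7), the following quantities are almost surely finite:

- $U_\infty(\theta_0)$;
- $V_\infty(\theta_0;\nu_0,b_\iota(\nu_0))$, if $\nu_0<\infty$;
- $V_\infty(\theta_0;\mu^*,\mu^*)$, if $0<\mu^*<\infty$ and $\mu^*\le\nu_0$.

Fix such a sample path, and any $\theta$ orthogonal to $\theta_0$. If Lemma 2.3 applies to the pair, we conclude by (2.3). Otherwise the nuggets agree, and Lemma 2.1 gives $J(\iota,\mu,\beta)=\infty$, where $\mu=\min(\nu(\theta),\nu_0)$ and $\beta$ is the exponent of the pair.

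Suppose first that $\nu(\theta)=\nu_0$. If $\beta<b_\iota(\mu)$, apply (2.8) with a rational $\beta'$ strictly between them. If $\beta=b_\iota(\mu)$, apply it with $\beta'=\beta$. In both cases $V_\infty(\theta;\mu,\beta')=\infty$. This term occurs in (2.9): either $\beta'$ is in the list, or $b_\iota$ is continuous at $\mu$ and the minimum is over the single point $\beta'$.

Suppose now that $\nu(\theta)\ne\nu_0$, so that $\beta=\mu$. Since case 2 of Lemma 2.3 does not apply, we must have $\iota=1$ and $\mu=\mu^*$. Then (2.8) gives $V_\infty(\theta;\mu^*,\mu^*)=\infty$. This term occurs in the sum over $j$ if $\nu(\theta)=\mu^*$, and it is the last term otherwise. ∎

### 2.3. The contrast for an arbitrary design

We are now in framework (B). Low frequencies may carry infinite information, so the positivity argument above no longer applies. We localize in the lag instead.

An even function $D(h)$, called a *kernel*, is identified with the form $\sum\lambda_s\lambda_tD(s-t)$. Fix a nonzero form $R=\iota\,\mathrm{Id}+\Phi_\mu$ with $\mu\in\mathcal S\cup\{\infty\}$, and drop it from the notation for norms.

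#### 2.3.1. Multipliers and detectors

**Lemma 2.5.** *There are $L$ and $C_1$ such that $\|uD\|_n\le C_1\|u\|_{C^L}\|D\|_n$ for every $n$, every kernel $D$, and every even function $u$ with $L$ bounded continuous derivatives.*

*Proof.* Let $H=H^{\mu+d/2}(\mathbb R^d)\oplus\ell^2(E)$, omitting a summand if the corresponding term of $R$ is absent. Let $\pi_n$ send $(g,e)\in H$ to the restriction of $g+e$ to the first $n$ sites. Then $\pi_n\pi_n^*=R_n$. Hence $\|D\|_n$ is the least norm of a $G\in H\otimes H$ with $(\pi_n\otimes\pi_n)G=D_n$.

Such a $G$ consists of at most four functions of $(s,t)$. Multiplying them by $u(s-t)$ gives a preimage of $(uD)_n$. For $L=2\lceil\mu+d/2\rceil$, this multiplication has norm at most $C_1\|u\|_{C^L}$, by the Leibniz formula at integer Sobolev orders and by interpolation. If $\mu=\infty$, take $L=0$. ∎

We call such a $u$ a *multiplier*. By duality, multiplying the entries of $Q$ by $u(s-t)$ multiplies $|Q|$ by at most $C_1\|u\|_{C^L}$.

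A *detector* is a countable family of finite symmetric matrices with $\sum|Q_i|^2<\infty$. It *detects* $D$ if $\sum\langle Q_i,D\rangle^2=\infty$. Three facts are immediate:

- countably many detectors can be merged by rescaling;
- adding a kernel of finite norm to $D$ does not affect detection;
- for a fixed multiplier $u$, entrywise multiplication turns a detector of $uD$ into a detector of $D$.

Given a finite dimensional space $\mathcal W$ of kernels and an integer $n$, take a $\|\cdot\|_n$-orthonormal basis $(B_i)$ of $\{D_n:D\in\mathcal W\}$. We call the matrices $Q_i=R_n^{-1}B_iR_n^{-1}$ the *frame* of $(\mathcal W,n)$. They satisfy $|Q_i|=1$, and $\sum\langle Q_i,D\rangle^2$ is the squared norm of the projection of $D_n$ on that space. Frames give two kinds of detectors.

**(a)** *If $\mathcal W$ has countable dimension, one detector detects all its elements of infinite norm.*

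By merging, we may assume that the dimension is finite. Let $\mathcal W_1$ be a complement of the subspace of elements of finite norm. By Dini's theorem, $\|\cdot\|_n\to\infty$ uniformly on a unit sphere of $\mathcal W_1$. Choose $n_i$ at which it exceeds $2^i$, and take the frames of $(\mathcal W_1,n_i)$ multiplied by $2^{-i}$.

**(b)** *If $\|G\|=\infty$, one detector detects all the kernels $uG$ with $\|u-1\|_{C^L}\le1/(2C_1)$.*

Choose $n_i$ with $\|G\|_{n_i}\ge2^i$, and take the frames of $(\mathbb RG,n_i)$ multiplied by $2^{-i}$. By Lemma 2.5, the projection of $uG$ has norm at least $\|G\|_{n_i}/2$.

#### 2.3.2. One detector for all differences

Let $\mathcal D$ be the span of $\mathbf 1_{\{0\}}$ and of the Matérn kernels $r^\beta\mathcal K_\beta(\kappa r)$, where $r=|h|$, $\beta\in\mathcal S$ and $\kappa>0$.

**Lemma 2.6.** *One detector detects every $D\in\mathcal D$ with $\|D\|=\infty$.*

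*Proof.* Multiples of $\mathbf 1_{\{0\}}$ are covered by (a), so assume that $D$ does not vanish identically on $r>0$. We use three standard properties of Bessel functions [3].

- $D$ is holomorphic in $\operatorname{Re}r>0$.
- Near $0$, it has a convergent expansion in the functions $r^{2i}$, $r^{2\beta+2i}$ and $r^{2\beta+2i}\log r$, with $i\in\mathbb N$ and $\beta\in\mathcal S$. In particular, $|D|$ is bounded below by a power of $r$ there.
- At infinity, $D=c\,r^{\beta-1/2}e^{-\kappa r}u(r)$ with $c\neq 0$, where $u\to1$ and all derivatives of $u$ tend to $0$. Here $\kappa$ is the smallest rate present in $D$, and $\beta$ is the largest smoothness with that rate.

We construct countably many detectors, independent of $D$, with the following property. If none of them detects $D$, then every point of $[0,\infty]$ admits a smooth radial cutoff $\chi$, equal to one near that point, with $\|\chi D\|<\infty$. A finite partition of unity and Lemma 2.5 then give $\|D\|<\infty$, which proves the lemma.

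*Step 1: a lag $r_0\in(0,\infty)$.* Fix a countable family of smooth cutoffs, compactly supported in $(0,\infty)$, containing cutoffs of arbitrarily small support that equal one near any given point. Let $Z$ be the set of $r_0$ such that every cutoff of the family equal to one near $r_0$ has infinite norm. For $r_0\notin Z$, the required property follows from Lemma 2.5.

Let $r_0\in Z$, and let $e\ge0$ be the order of vanishing of $D$ at $r_0$. For $\chi$ of small support, $\chi D=uG$, where $G=\chi\,(r-r_0)^e$ and $u$ is smooth and nonzero near the support of $\chi$. If $\|G\|<\infty$, then $\|\chi D\|<\infty$. Otherwise, choose a polynomial $p(r)$ with rational coefficients such that $pu$ is sufficiently close to $1$ in $C^L$ near that support. Then (b) detects $p\chi D$, which yields a detector of $D$.

If $Z$ is countable, only countably many triples $(G,\chi,p)$ occur. If $Z$ is uncountable, then $D(r_0)\ne0$ for some $r_0\in Z$. In that case $G=\chi$ has infinite norm, and the countably many detectors with $e=0$ already detect $D$.

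*Step 2: shells.* Let $\psi$ be smooth and supported in $(-1,1)$, with $\sum_{j\in\mathbb Z}\psi(\cdot-j)=1$. For $j\ge3$, consider either of the families
$$
\psi_j=\psi(\log_2(1/r)-j)\quad\text{(origin)},\qquad\psi_j=\psi(r-j)\quad\text{(infinity)}.
$$
Put $\alpha_j=\|\psi_j\|\le\infty$, and choose $n_j$ with $\|\psi_j\|_{n_j}\ge\min(\alpha_j/2,e^{j^2})$. Let $\mathcal W_j=\{\psi_j\,p(r):\deg p<j^2\}$. Multiply the frame of $(\mathcal W_j,n_j)$ entrywise by $j^{-2}\psi_j/\|\psi_j\|_{C^L}$. Each frame has at most $j^2$ elements, so together these matrices form a detector.

The function $D$ is bounded, uniformly in $j$, on a Bernstein ellipse of fixed shape around the $j$-th shell. So for large $j$, some polynomial $p$ of degree less than $j^2$ approximates $D$ within $e^{-cj^2}$ in $C^L$ on the shell. By Lemma 2.5, with a smaller $c$,
$$
\|\psi_j(D-p)\|_{n_j}\le e^{-cj^2}\|\psi_j\|_{n_j}.
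$$
For large $j$, the function $1/D$ agrees on the support of $\psi_j$ with a multiplier of $C^L$ norm at most $\zeta_j$. Here $\zeta_j=e^{Cj}$ at the origin and $\zeta_j=e^{(\kappa+o(1))j}$ at infinity. Hence $\|\psi_jD\|_{n_j}\ge\|\psi_j\|_{n_j}/(C_1\zeta_j)$, and the projection of $\psi_jD$ on $\mathcal W_j$ keeps at least half of this lower bound. Thus $D$ is detected as soon as
$$
\limsup_j\frac{\min(\alpha_j,e^{j^2})}{j^2\,\zeta_j\,\|\psi_j\|_{C^L}}>0. \tag{2.10}
$$

*Step 3: the origin.* Here $\|\psi_j\|_{C^L}\le C2^{Lj}$. If $\limsup j^{-1}\log\alpha_j=\infty$, then (2.10) holds.

Otherwise $\alpha_j\le2^{Aj}$ for some $A$ and all $j\ge j_0$. Let $\chi=\sum_{j\ge j_0}\psi_j$, with $\chi(0)=1$. Truncate the expansion of $D$ so that the remainder $\varrho$ vanishes at $0$ and has $i$-th derivative $O(r^{A+L+1-i})$ for $i\le L$. Then
$$
\|\chi\varrho\|\le\sum_{j\ge j_0}\|\psi_j\varrho\|\le C\sum_{j\ge j_0}2^{-(A+1)j}\alpha_j<\infty.
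$$
Up to a kernel of finite norm, $\chi D$ therefore lies in a fixed space, which has countable dimension because $\mathcal S$ is countable. By (a), either $D$ is detected or $\|\chi D\|<\infty$.

*Step 4: infinity.* Let $\kappa^*=\limsup j^{-1}\log\alpha_j\in[-\infty,\infty]$ and $\chi_i=\sum_{j\ge i}\psi_j$. If $\kappa<\kappa^*$, then (2.10) holds. If $\kappa>\kappa^*$, then for large $i$,
$$
\|\chi_iD\|\le\sum_{j\ge i}e^{-(\kappa-o(1))j}\alpha_j<\infty.
$$
If $\kappa=\kappa^*$, put $G=\chi_i\,r^{\beta-1/2}e^{-\kappa^*r}$. There are countably many such kernels. For large $i$, we have $\chi_iD=c\,uG$ with $\|u-1\|_{C^L}\le1/(2C_1)$. Either $\|G\|<\infty$, and then $\|\chi_iD\|<\infty$, or (b) yields a detector of $D$. ∎

**Lemma 2.7.** *In framework (B), one system separates all orthogonal pairs.*

*Proof.* Put $R_\theta=\iota(\theta)\,\mathrm{Id}+\Phi_{\nu(\theta)}$. Since all $\kappa_l$ are positive, $\Sigma_\theta\asymp R_\theta$. There are only countably many forms $R_\theta$.

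Let $\theta,\theta'$ be orthogonal. Let $R$ correspond to the larger of their two values of $\iota$ and the smaller of their two values of $\nu$, so that $\Sigma_\theta+\Sigma_{\theta'}\asymp R$. If $\|\Sigma_\theta-\Sigma_{\theta'}\|_R=\infty$, take the detector of Lemma 2.6 for $R$. Its nonzero quadratic statistics, with weights $|Q_i|_R^2$, satisfy (2.2).

Otherwise (2.1) shows that $R_\theta$ and $R_{\theta'}$ are not comparable. After exchanging them if necessary, there are $\lambda_i$, depending only on these two forms, with $R_\theta(\lambda_i)\le4^{-i}$ and $R_{\theta'}(\lambda_i)\ge4^i$. The events $\{|\lambda_i(X)|>1\}$ separate the pair.

We have used countably many systems, and we merge them. ∎

In framework (B), we take $U_n=W_n$ for this system.

### 2.4. The identification theorems

Lemma 2.4, Lemma 2.7 and (2.3) give the following result.

**Theorem 2.8.** *In framework (A) or (B), the nonnegative contrast $U_n$ is nondecreasing in $n$ and lower semicontinuous in $\theta$. For every $\theta_0\in\Theta$, on a single event of $\mathbb P_{\theta_0}$-probability one,*
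$$
U_\infty(\theta_0)<\infty\qquad\text{and}\qquad U_\infty(\theta)=\infty\ \text{ for all $\theta$ with }\mathbb P_\theta\perp\mathbb P_{\theta_0}.
$$

Recall that a function is of *Baire class one* if it is a pointwise limit of continuous functions.

**Theorem 2.9.** *Assume framework (A) or (B).*

*(i) Selection. For a countable family of σ-compact sub-models, a selection rule that is consistent in probability at every parameter value exists if and only if (1.2) holds. In that case, the rule (1.3) satisfies $\mathbb P_{\theta_0}(\limsup_nM_n)=0$ for every $\theta_0$ in their union.*

*(ii) Estimation. A real function $g$ on a σ-compact set $\Theta'\subseteq\Theta$ has an estimator consistent in probability on $\Theta'$ if and only if it is microergodic and of Baire class one. It then has a strongly consistent estimator.*

*Proof.* Consider (1.3) for any sequence of nonempty compact sets, with $\theta_0\in K_{m_0}$. Work on the event of Theorem 2.8. Put $\Gamma=m_0+U_\infty(\theta_0)<\infty$. Comparing $\widehat m_n$ with $m_0$ gives
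$$
\widehat m_n\le\Gamma\quad\text{and}\quad u_{n,\widehat m_n}\le\Gamma.
$$
Call $m$ *wrong* if all the laws in $K_m$ are orthogonal to $\mathbb P_{\theta_0}$. Then
$$
\{\widehat m_n\text{ is wrong}\}\subseteq\bigcup_{m\text{ wrong}}\{m\le\Gamma,\ u_{n,m}\le\Gamma\}. \tag{2.11}
$$
For a wrong $m$, the compact sets $\{\theta\in K_m:U_n(\theta)\le\Gamma\}$ decrease and have empty intersection. They are therefore eventually empty. Only finitely many $m$ satisfy $m\le\Gamma$. So for all large $n$, the set $K_{\widehat m_n}$ contains a parameter whose law is equivalent to $\mathbb P_{\theta_0}$.

(i) Under (1.2), this forces $\widehat P_n=P_0$. Conversely, events whose probabilities tend to zero under one law do so under any equivalent law. Hence (1.2) is necessary.

(ii) The same remark shows that microergodicity is necessary. If $\widehat g_n$ is consistent, the continuous functions $\theta\mapsto\tan\mathbb E_\theta\arctan\widehat g_n$ converge pointwise to $g$. So $g$ is of Baire class one.

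Conversely, suppose $g$ has both properties. Preimages of open intervals under $g$ are $F_\sigma$ sets, hence σ-compact. For each $j$, we can thus cover $\Theta'$ by compact subsets $K_m$ on which $g$ is within $2^{-j}$ of a constant $y_m$. Apply (1.3) to this cover and put $y_n^{(j)}=y_{\widehat m_n}$. By microergodicity, almost surely, for each $j$ we have $|y_n^{(j)}-g(\theta_0)|\le2^{-j}$ for all large $n$.

Let $j_n\le n$ be the largest index such that $|y_n^{(i)}-y_n^{(j)}|\le2^{-i}+2^{-j}$ for all $i,j\le j_n$. Then $j_n\to\infty$, and $y_n^{(j_n)}\to g(\theta_0)$ almost surely. ∎

**Comments.**

1. No mixing, spacing, compactness or injectivity condition is used. In particular, in (A) and (B), every continuous microergodic parameter is strongly consistently estimable.
2. The penalty does not grow with $n$. Its role is to exhaust the parameter space, as in the topological criteria of [15] and [11]. The new ingredient is the simultaneous rejection in Theorem 2.8.
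3. The contrast uses the whole design sequence, through quantities such as $b_\iota$ and $\kappa^*$. The theorems determine what can be identified. They give neither a rate nor an efficient algorithm.
4. Unbounded designs with power components, or with a continuum of smoothness values, are not covered.

## 3. Applications

### 3.1. The visible components of a variogram mixture

Take framework (A) without nugget. Let
$$
\mathfrak d=\limsup_j j^{-1}\log_2N_j,\qquad\mathcal V=\Big\{x\ge0:\sum_jN_j2^{-4jx}=\infty\Big\}.
$$
Thus $\mathfrak d$ is the upper box dimension of $E$, and $\mathcal V$ is an interval containing $0$ with supremum $\mathfrak d/4$. Lemmas 2.1 and 2.2 give an explicit form of (1.2).

**Theorem 3.1.** *Let $E$ be any bounded infinite design. Let $\theta,\theta'$ have no nugget, and suppose that $f_\theta-f_{\theta'}\sim c|\omega|^{-2\beta-d}$ at infinity with $c\ne0$. Then*
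$$
\mathbb P_\theta\perp\mathbb P_{\theta'}\iff\beta-\min(\nu(\theta),\nu(\theta'))\in\mathcal V.
$$

If $E$ is dense in a bounded open set, then $\mathcal V=[0,d/4]$. Changing only $\kappa$ in a single Matérn component gives $\beta=\nu+1$. We recover equivalence for $d\le3$ [24], and orthogonality for $d=4$ ([4], [19]) and for $d\ge5$ [1]. For $d=1$, we recover the gap $1/4$ of [9] and [23]. Other designs give other thresholds: the sites $s_i=1/i$ have $N_j\asymp2^{j/2}$, so $\mathcal V=[0,1/8]$.

For a model with $\nu_1<\dots<\nu_k$, call component $l$ *visible* if $\nu_l-\nu_1\in\mathcal V$.

**Corollary 3.2.** *Let $E$ be bounded with $\mathfrak d<4$, which always holds if $d\le3$. Consider all the models without nugget that have $\nu_1<\dots<\nu_k$, with $k$ arbitrary. The number of visible components can be identified almost surely, and their parameters $(a_l,\nu_l)$ can be estimated with strong consistency. Every consistently estimable parameter is a function of these quantities.*

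*Proof.* We have $f_\theta=\sum_la_l|\omega|^{-2\nu_l-d}+O(|\omega|^{-2\nu_1-2-d})$, and $1\notin\mathcal V$. By Theorem 3.1, two laws are equivalent exactly when they have the same list of visible pairs $(a_l,\nu_l)$. This proves the last assertion.

The models with a given number of visible components form a σ-compact set, so Theorem 2.9(i) identifies that number. On each such set, the visible pairs are continuous and microergodic, so Theorem 2.9(ii) estimates them. ∎

### 3.2. A covariance mixture with a hole effect

On $\mathbb R$, let $\mathbb P_0$ be the law of a pure nugget of variance $2$. Let $\mathbb P_\xi$ be the centred Gaussian law with covariance
$$
C_\xi(h)=\mathbf 1_{\{0\}}(h)+e^{-|h|}\cos\xi h,\qquad\xi\in[1,2].
$$

**Proposition 3.3.** *There is an unbounded design on which $\mathbb P_\xi\perp\mathbb P_0$ for every $\xi\in[1,2]$, but no rule selects consistently between $\{\mathbb P_0\}$ and $\{\mathbb P_\xi:\xi\in[1,2]\}$.*

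*Proof.* For each integer $h\ge1$, take $p_h=\lfloor e^{2h}/h\rfloor$ pairs of sites at distance $h$. Place the pairs so far apart that $\sum e^{-2|s-t|}<\infty$, the sum being over sites in different pairs.

We have $\sum_hp_he^{-2h}\cos^2\xi h=\infty$, so $\mathbb P_\xi\perp\mathbb P_0$ by (2.1). The same criterion shows that $\mathbb P_\xi$ is equivalent to the law $\widetilde{\mathbb P}_\xi$ under which the pairs are independent, with correlations $r_h(\xi)=\frac12e^{-h}\cos\xi h$.

We now use the second moment argument familiar from subcritical multiplicative chaos [14]. Let $L_H(\xi)$ be the likelihood ratio of $\widetilde{\mathbb P}_\xi$ to $\mathbb P_0$ on the pairs with $h\le H$. By Mehler's formula [13],
$$
\mathbb E_0L_H(\xi)L_H(\xi')=\prod_{h\le H}\big(1-r_h(\xi)r_h(\xi')\big)^{-p_h}\le C\exp\sum_{h\le H}\frac{\cos\xi h\,\cos\xi'h}{4h}\le C'|\xi-\xi'|^{-1/8}.
$$
The constants do not depend on $H,\xi,\xi'$, and the bound is integrable on $[1,2]^2$. So the martingale $\int_1^2L_H(\xi)\,d\xi$ is bounded in $L^2(\mathbb P_0)$. It follows that $\int_1^2\widetilde{\mathbb P}_\xi\,d\xi$, and hence $\int_1^2\mathbb P_\xi\,d\xi$, is absolutely continuous with respect to $\mathbb P_0$.

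A consistent rule would choose the second sub-model with $\mathbb P_0$-probability tending to $0$. By dominated convergence, it would choose it with probability tending to $1$ under this mixture. This contradicts absolute continuity. ∎

Both sub-models here are compact, and only one parameter varies. So Theorem 2.9 does not follow from finite dimensionality or from smoothness in the parameters. Its proof in (B) uses the fact that differences of Matérn covariances do not oscillate at infinity.

## References

[1] ANDERES, E. (2010). On the consistent separation of scale and variance for Gaussian random fields. *Ann. Statist.* **38** 870–893.

[2] ANDERSON, T.W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6** 170–176.

[3] ABRAMOWITZ, M. and STEGUN, I.A. (1964). *Handbook of Mathematical Functions*. National Bureau of Standards.

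[4] BOLIN, D. and KIRCHNER, K. (2023). Equivalence of measures and asymptotically optimal linear prediction for Gaussian random fields with fractional-order covariance operators. *Bernoulli* **29** 1476–1504.

[5] BOGACHEV, V.I. (1998). *Gaussian Measures*. American Mathematical Society.

[6] BREIMAN, L., LE CAM, L. and SCHWARTZ, L. (1964). Consistent estimates and zero-one sets. *Ann. Math. Statist.* **35** 157–161.

[7] CHANG, C.-H., HUANG, H.-C. and ING, C.-K. (2014). Asymptotic theory of generalized information criterion for geostatistical regression model selection. *Ann. Statist.* **42** 2441–2468.

[8] CHEN, J., MU, W., LI, Y. and LI, D. (2023). On the identifiability and interpretability of Gaussian process models. arXiv:2310.17023.

[9] CHERIDITO, P. (2001). Mixed fractional Brownian motion. *Bernoulli* **7** 913–934.

[10] CRESSIE, N. (1985). Fitting variogram models by weighted least squares. *Math. Geol.* **17** 563–586.

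[11] DEMBO, A. and PERES, Y. (1994). A topological criterion for hypothesis testing. *Ann. Statist.* **22** 106–117.

[12] GUYON, X. and HARDOUIN, C. (2011). Mis-parametrization subsets for a penalized least squares model selection. Preprint hal-00648151.

[13] JANSON, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

[14] KAHANE, J.-P. (1985). Sur le chaos multiplicatif. *Ann. Sci. Math. Québec* **9** 105–150.

[15] LE CAM, L. and SCHWARTZ, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. *Ann. Math. Statist.* **31** 140–150.

[16] LOH, W.-L., SUN, S. and WEN, J. (2021). On fixed-domain asymptotics, parameter estimation and isotropic Gaussian random fields with Matérn covariance functions. *Ann. Statist.* **49** 3127–3152.

[17] MATHERON, G. (1989). *Estimating and Choosing*. Springer.

[18] MEYER, Y. (1992). *Wavelets and Operators*. Cambridge University Press.

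[19] PILLAI, N.S. (2026). Microergodicity implies orthogonality of Matérn fields on bounded domains in $\mathbb R^4$. arXiv:2603.23959.

[20] RAO, C.R. (1971). Estimation of variance and covariance components: MINQUE theory. *J. Multivariate Anal.* **1** 257–275.

[21] STEIN, M.L. (1999). *Interpolation of Spatial Data*. Springer.

[22] TANG, W., ZHANG, L. and BANERJEE, S. (2021). On identifiability and consistency of the nugget in Gaussian spatial process models. *J. R. Stat. Soc. B* **83** 1044–1070.

[23] VAN ZANTEN, H. (2007). When is a linear combination of independent fBm's equivalent to a single fBm? *Stochastic Process. Appl.* **117** 57–70.

[24] ZHANG, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. *J. Amer. Statist. Assoc.* **99** 250–261.

[25] A general framework for identifiability and estimation of microergodic parameters: the Matérn model and beyond (2026). arXiv:2612.10006.

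[26] Efficient estimation for Gaussian fields under infill asymptotics: a unified theory (2026). arXiv:2612.19977.
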